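\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Global Stability for Competing SIS Epidemics in the Degree-Based Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang, Zhang, and Zhu base their curing strategy for two competing epidemics on a stability theorem for the degree-based mean-field model with bounded degrees. If the reproduction number of one strain exceeds both 1 and that of its rival, then its exclusive equilibrium is stable and attracts every state in which that strain is present. We give a short, self-contained proof. The main step is to divide the $\ell^1$ error of the dominant strain by its probability of infection along a link. This cancels the growth term in the error estimate and leaves a scalar linear differential inequality. One integration gives both stability and global convergence, with an explicit exponential rate. The proof uses no invariance principle, persistence argument, monotone systems theory, or single-strain theorem. It also covers unequal removal rates, which the original argument does not.
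\end{abstract}

\begin{IEEEkeywords}
Competing epidemics, Complex networks, Global stability, Competitive exclusion
\end{IEEEkeywords}

\section{Introduction}
Strains of a disease, variants of a computer virus, and rival products often compete for the same nodes of a network. An operator who pays to cure infected nodes must know which competitor will remain under a given effort, and at what level. Since the initial outbreak is rarely known, this prediction should not depend on it.

Chen, Huang, Zhang, and Zhu \cite{chen} study this question for two susceptible-infected-susceptible (SIS) epidemics in the degree-based mean-field model with a finite maximum degree. Each strain has a reproduction number $T_i$. Their central result \cite[Theorems 3--5]{chen} says that both strains disappear if $T_1,T_2<1$, and that the exclusive equilibrium of strain $i$ is globally asymptotically stable if $T_i$ exceeds both 1 and the other reproduction number. In the second statement, ``globally'' necessarily refers to initial states in which strain $i$ is present. This statement is the main theorem, and their curing design relies on it.

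The weaker strain is eliminated by a classical argument of Volterra. The difficulty is to show that the stronger strain then converges to its equilibrium and does not also drift to zero. We settle both points with one quantity, $U=D/\Theta_1$. Here $D$ is a weighted $\ell^1$ distance of the stronger strain from its equilibrium, and $\Theta_1$ is the probability that a link leads to a node carrying that strain. The growth rate in the estimate for $D$ is exactly the growth rate of $\Theta_1$, so it disappears from the quotient.

This paper makes the following contributions.
\begin{enumerate}
\item We prove the main theorem in three short steps, using the triangle inequality and the integration of scalar differential inequalities.
\item The proof allows arbitrary positive removal rates. The proof in \cite{chen} begins with a rescaling that is valid only when the two rates agree.
\item We obtain an explicit exponential rate in the weighted $\ell^1$ norm. The same proof handles any finite number of strains, provided one reproduction number exceeds 1 and all the others.
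\end{enumerate}
As in the stability theorems of \cite{chen}, we do not determine the limit in the tied case $T_1=T_2>1$.

\subsection{Related Work}
The degree-based model is due to Pastor-Satorras and Vespignani \cite{psv}. For one strain, its global dynamics follow from the theorem of Lajmanovich and Yorke \cite{ly}.

Competitive exclusion has been approached in several ways. The proof in \cite{chen} differentiates a Lyapunov function with quadratic, logarithmic, and linear terms, and then applies LaSalle's principle. Adenane \emph{et al.} \cite{adenane} use logarithmic and linear Lyapunov functions for multi-strain models with a single susceptible class. Yang, Kuniya, and Luo \cite{ykl} prove global stability of the dominant strain in an infinite-dimensional network model with infection age, assuming a homogeneous recovery rate. The bi-virus model on general graphs \cite{liu} is analyzed by Doshi, Mallick, and Eun \cite{doshi} and by Ye, Anderson, and Liu \cite{ye}. They use monotone systems theory, spectral arguments, and the single-strain theorem, and they cover contact structures that we do not.

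Two ingredients of our proof are borrowed. Comparing suitable powers of two competitors is Volterra's argument \cite{volterra}, which Bremermann and Thieme \cite{bt} applied to pathogen strains. Weighted $\ell^1$ distances are a known tool for the single-strain SIS model; see Fall \emph{et al.} \cite{fall}. Volterra's argument is usually completed by a persistence estimate, a stability theorem for the limiting single-strain system, and a passage to that limit. Dividing the $\ell^1$ distance by $\Theta_1$ replaces all three. To our knowledge this step is new. The exclusion principle itself is not.

\subsection{Organization of the Paper}
Section \ref{sec:model} sets up the model. Section \ref{sec:stab} finds the equilibria and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:cure} derives the resulting bounds on the curing effort, and Section \ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
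Let $P$ be a degree distribution on $\{0,1,\dots,K\}$, with mean $\langle k\rangle>0$ and second moment $\langle k^2\rangle$. The weights $q_k:=kP(k)/\langle k\rangle$ sum to 1. Strain $i\in\{1,2\}$ has spreading rate $\zeta_i>0$ and removal rate $a_i:=\gamma_i+u_i>0$, where $\gamma_i$ is the recovery rate and $u_i\ge0$ is a constant curing effort.

Among nodes of degree $k$, a fraction $I_{i,k}$ carries strain $i$, and a fraction $S_k:=1-I_{1,k}-I_{2,k}$ is susceptible. The model of \cite{chen} is
\begin{equation}\label{eq:model}
\dot I_{i,k}=\zeta_i kS_k\Theta_i-a_iI_{i,k},
\qquad \Theta_i:=\sum_k q_kI_{i,k}.
\end{equation}
The effective spreading rates and reproduction numbers are
\[
\psi_i:=\frac{\zeta_i}{a_i},\qquad
T_i:=\psi_i\sum_k q_kk=\frac{\psi_i\langle k^2\rangle}{\langle k\rangle}.
\]

The state space is the polytope $\Omega$ on which all $I_{i,k}$ and $S_k$ are nonnegative. On $\Omega$ we have $\dot I_{i,k}\ge0$ when $I_{i,k}=0$, and $\dot S_k\ge0$ when $S_k=0$. Hence solutions remain in $\Omega$ for all $t\ge0$, and $0\le\Theta_i\le1$.

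Multiplying \eqref{eq:model} by $q_k$ and summing gives
\begin{equation}\label{eq:theta}
\dot\Theta_i=(\zeta_iM-a_i)\Theta_i,
\qquad M:=\sum_k q_kkS_k.
\end{equation}
We call strain $i$ \emph{present} if $\Theta_i>0$. By \eqref{eq:theta}, a strain is present either at all times or at none. Thus $\{\Theta_i>0\}$ is the largest set that an equilibrium containing strain $i$ can attract.

An equilibrium is \emph{globally asymptotically stable} on a set if it is Lyapunov stable and attracts every solution starting in that set. Classes with $q_k=0$ (isolated nodes, or degrees that do not occur) have no influence on the others. We set them aside until Section \ref{sec:zero}. On the remaining classes $1\le k\le K$, and we use the norm
\[
\|I\|:=\sum_{i,k}q_k|I_{i,k}|.
\]

\section{Network Equilibrium and Stability Analysis}\label{sec:stab}

\subsection{Equilibrium Analysis}
The state $I=0$ is the disease-free equilibrium $E_1$. An equilibrium is \emph{exclusive} if exactly one strain is present. The following facts are \cite[Theorems 1 and 2]{chen}. We include the standard argument for completeness.

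\begin{theorem}\label{thm:eq}
If $T_1\ne T_2$, no equilibrium has both strains present. Strain $i$ possesses an exclusive equilibrium precisely when $T_i>1$, and it is then unique.
\end{theorem}

\begin{proof}
By \eqref{eq:theta}, an equilibrium with $\Theta_i>0$ has $M=1/\psi_i$. This proves the first claim.

At an exclusive equilibrium with $\Theta_i=\theta>0$, equation \eqref{eq:model} gives $I_{i,k}=\psi_ik\theta/(1+\psi_ik\theta)$. These values satisfy $\sum_kq_kI_{i,k}=\theta$ exactly when
\[
\sum_k q_k\frac{\psi_ik}{1+\psi_ik\theta}=1.
\]
The left side is continuous and strictly decreasing in $\theta$. It equals $T_i$ at $\theta=0$ and is less than 1 at $\theta=1$. So there is one positive root if $T_i>1$, and none otherwise.
\end{proof}

As in \cite{chen}, the exclusive equilibria of strains 1 and 2 are denoted by $E_2$ and $E_3$. We write $I_k^*$, $S_k^*=1-I_k^*$, and $\Theta^*>0$ for the values of $I_{1,k}$, $S_k$, and $\Theta_1$ at $E_2$.

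\subsection{Stability Analysis of Equilibria}
We begin with the disease-free case.

\begin{theorem}\label{thm:free}
If $T_1\le1$ and $T_2\le1$, then $E_1$ is globally asymptotically stable on $\Omega$.
\end{theorem}

\begin{proof}
Since $S_k\le1-I_{i,k}$ and $k\ge1$, we have $\zeta_iM\le a_iT_i-\zeta_i\Theta_i$. Then \eqref{eq:theta} gives $\dot\Theta_i\le-\zeta_i\Theta_i^2$. Hence $\|I\|=\Theta_1+\Theta_2$ is nonincreasing and tends to zero.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
If $T_1>1$ and $T_1>T_2$, then $E_2$ is globally asymptotically stable on $\{I\in\Omega:\Theta_1>0\}$.

More precisely, put $\delta:=a_2(1-T_2/T_1)$, and fix $\mu$ with $0<\mu<\min(\delta,\zeta_1\Theta^*)$. Every solution with $\Theta_1(0)>0$ satisfies
\begin{equation}\label{eq:rate}
\|I(t)-E_2\|\le Ce^{-\mu t},\qquad t\ge0,
\end{equation}
where $C<\infty$ is independent of $t$, and $C\to0$ as $I(0)\to E_2$.
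\end{theorem}

\begin{proof}
Let $e_k:=I_{1,k}-I_k^*$ and $D:=\sum_kq_k|e_k|$, so that
\[
\|I-E_2\|=D+\Theta_2,\qquad |\Theta_1-\Theta^*|\le D.
\]
Define
\[
R:=\frac{\Theta_2}{\Theta_1^{\zeta_2/\zeta_1}},\qquad
U:=\frac{D}{\Theta_1}.
\]
Since $0<\Theta_1\le1$, we have $\Theta_2\le R$ and $D\le U$. All these functions are locally Lipschitz in $t$, so it suffices to bound their derivatives almost everywhere.

\emph{Step 1: the weaker strain.} By \eqref{eq:theta},
\begin{equation}\label{eq:R}
\dot R=\Big[\zeta_2M-a_2-\frac{\zeta_2}{\zeta_1}(\zeta_1M-a_1)\Big]R=-\delta R.
\end{equation}
Therefore $\Theta_2(t)\le R(0)e^{-\delta t}$.

\emph{Step 2: the stronger strain.} Subtract the equilibrium equation $0=\zeta_1kS_k^*\Theta^*-a_1I_k^*$ from \eqref{eq:model}. Since $S_k-S_k^*=-(e_k+I_{2,k})$, this gives
\[
\dot e_k=\zeta_1kS_k(\Theta_1-\Theta^*)-a_1e_k-\zeta_1k\Theta^*(e_k+I_{2,k}).
\]
Hence
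\begin{equation}\label{eq:ek}
\begin{split}
\frac{d}{dt}|e_k|\le{}&\zeta_1kS_kD-a_1|e_k|\\
&-\zeta_1k\Theta^*|e_k|+\zeta_1k\Theta^*I_{2,k}.
\end{split}
\end{equation}
Multiply by $q_k$ and sum, using $1\le k\le K$ in the last two terms:
\[
\dot D\le(\zeta_1M-a_1)D-\zeta_1\Theta^*D+\zeta_1K\Theta^*\Theta_2.
\]
By \eqref{eq:theta}, the first coefficient equals $\dot\Theta_1/\Theta_1$, so that term cancels when we differentiate $U=D/\Theta_1$. Also $\Theta^*\le\Theta_1+D$, that is, $\Theta^*/\Theta_1\le1+U$. Thus
\begin{equation}\label{eq:U}
\dot U\le-\zeta_1\Theta^*U+\zeta_1K\Theta_2(1+U).
\end{equation}

\emph{Step 3: integration.} Let $Z:=1+e^{\mu t}U$, so that $1+U\le Z$. From \eqref{eq:U}, the bound $\mu<\zeta_1\Theta^*$, and Step 1,
\[
\dot Z\le\zeta_1Ke^{\mu t}\Theta_2(1+U)
\le\zeta_1KR(0)e^{-(\delta-\mu)t}Z.
\]
Integrating $\dot Z/Z$ gives
\[
Z(t)\le B:=\big(1+U(0)\big)\exp\frac{\zeta_1KR(0)}{\delta-\mu}.
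\]
So $D\le U\le(B-1)e^{-\mu t}$, and \eqref{eq:rate} holds with $C=B-1+R(0)$. This proves global attraction. As $I(0)\to E_2$, both $U(0)$ and $R(0)$ tend to zero, because $\Theta^*>0$. Hence $C\to0$, which proves Lyapunov stability.
\end{proof}

Exchanging the labels of the strains gives the remaining case.

\begin{theorem}\label{thm:two}
If $T_2>1$ and $T_2>T_1$, then $E_3$ is globally asymptotically stable on $\{I\in\Omega:\Theta_2>0\}$.
\end{theorem}

The number of rivals plays no role in the proof.

\begin{corollary}\label{cor:many}
Consider \eqref{eq:model} with $n\ge2$ strains and $S_k=1-\sum_{i=1}^nI_{i,k}$. If $T_1>\max(1,T_2,\dots,T_n)$, then the conclusions of Theorem \ref{thm:main} hold for the exclusive equilibrium of strain 1, with $\delta=\min_{j\ge2}a_j(1-T_j/T_1)$.
\end{corollary}

\begin{proof}
For $j\ge2$, Step 1 applied to $R_j:=\Theta_j/\Theta_1^{\zeta_j/\zeta_1}$ gives $\Theta_j\le R_j(0)e^{-\delta t}$. In Steps 2 and 3, replace $I_{2,k}$, $\Theta_2$, and $R(0)$ by the sums over $j\ge2$ of $I_{j,k}$, $\Theta_j$, and $R_j(0)$.
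\end{proof}

\textit{Remark:} The proof of \cite[Theorem 4]{chen} first replaces $(\zeta_i,a_i)$ by $(\psi_i,1)$ for both strains. This preserves the equilibria and their local stability \cite[Lemma 3.7]{ye}, but it is a change of time only if $a_1=a_2$. The Lyapunov function used there is
\[
\begin{split}
V={}&\sum_k\frac{q_k(S_k-S_k^*)^2}{2S_k^*}\\
&+\Theta_1-\Theta^*-\Theta^*\ln\frac{\Theta_1}{\Theta^*}+\Theta_2,
\end{split}
\]
and it can increase along \eqref{eq:model} when $a_1\ne a_2$. For example, take $P(1)=1$ and $(\zeta_1,a_1,\zeta_2,a_2)=(2,1,60,40)$. Then $T_1=2$, $T_2=3/2$, and $S_1^*=\Theta^*=1/2$. At $I_{1,1}=I_{2,1}=1/8$ we have $\dot I_{1,1}=1/16$ and $\dot I_{2,1}=5/8$, so
\[
\dot V=-\tfrac{11}{32}-\tfrac{3}{16}+\tfrac58=\tfrac{3}{32}>0.
\]
Theorem \ref{thm:main} shows that the conclusion of \cite{chen} nevertheless holds for all $a_1,a_2>0$.

\subsection{Classes of Zero Weight}\label{sec:zero}
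The stability and attraction statements above remain true when the classes with $q_k=0$ are included in the state. Indeed, for every $k$, equation \eqref{eq:model} and, in the setting of Theorem \ref{thm:main}, inequality \eqref{eq:ek} give
\begin{align*}
\dot I_{i,k}&\le-a_iI_{i,k}+\zeta_iK\Theta_i,\\
\frac{d}{dt}|e_k|&\le-a_1|e_k|+\zeta_1K(D+I_{2,k}).
\end{align*}
Both have the form $\dot z\le-az+f$ with $a>0$ and $z,f\ge0$, which implies
\[
z(t)\le z(0)e^{-at}+\int_0^te^{-a(t-s)}f(s)\,ds.
\]
Thus $\sup z\le z(0)+a^{-1}\sup f$, and $z\to0$ whenever $f\to0$. Apply this first to each vanishing strain, and then to the error of the surviving strain, if there is one. For Corollary \ref{cor:many}, again read $I_{2,k}$ as the sum over the rivals.

\section{Bounds on the Curing Effort}\label{sec:cure}
The control bounds of \cite[Theorem 6]{chen} now follow, with equality allowed in the disease-free case. Define
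\[
\hat u_i:=\frac{\zeta_i\langle k^2\rangle}{\langle k\rangle}-\gamma_i.
\]

\begin{corollary}
A solution of \eqref{eq:model} with both strains present converges
\begin{enumerate}
\item to $E_1$ if and only if $u_1\ge\hat u_1$ and $u_2\ge\hat u_2$;
\item to $E_2$ if and only if $u_1<\hat u_1$ and $u_2>\zeta_2(\gamma_1+u_1)/\zeta_1-\gamma_2$;
\item to $E_3$ if and only if $u_2<\hat u_2$ and $u_1>\zeta_1(\gamma_2+u_2)/\zeta_2-\gamma_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The three conditions restate the hypotheses of Theorems \ref{thm:free}, \ref{thm:main}, and \ref{thm:two}, so they are sufficient.

Suppose the solution tends to $E_1$. Then $\dot\Theta_i/\Theta_i\to a_i(T_i-1)$ by \eqref{eq:theta}. Since $\Theta_i$ is bounded, $T_i\le1$. Suppose instead that it tends to $E_2$. Then $T_1>1$ by Theorem \ref{thm:eq}, and $R(t)\to0$ while $R(0)>0$. Identity \eqref{eq:R} holds whatever the sign of $\delta$, so $\delta>0$, that is, $T_1>T_2$. The case of $E_3$ is symmetric.
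\end{proof}

\textit{Remark:} The smallest effort that eradicates both strains is therefore $u_i=\max(0,\hat u_i)$, which is the policy proposed in \cite{chen}. When $\hat u_i\ge0$, it gives $T_i=1$ exactly. This critical case lies outside \cite[Theorem 3]{chen}. It is covered by Theorem \ref{thm:free}, and was known from \cite[Theorem 1]{liu}.

\section{Conclusion}\label{sec:end}
For competing SIS epidemics in the degree-based model with bounded degrees, global stability of a strictly dominant, supercritical strain follows from two scalar relations, \eqref{eq:R} and \eqref{eq:U}. They hold for arbitrary positive removal rates and give an explicit rate of convergence. Both depend on \eqref{eq:theta}, and hence on the absence of degree correlations in the model. It would be interesting to find a similar normalization for correlated networks.

\end{document}
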